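# Sharp Growth Limits for Event-Triggered Design with Global $\mathcal L_p$ Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triggering condition for a nonlinear plant is often tuned to a bound $D$ on the initial state and the disturbance. We determine under which growth conditions this tuning can be avoided, and what it costs otherwise. We consider control-affine loops with a zero-order hold that satisfy the Lyapunov assumption of Ghodrat and Marquez with continuous-time $\mathcal L_p$ level $\mu$, where $1<p<\infty$. Output feedback is allowed.

Suppose that the drift near the origin grows at most like the $p$-th power of the disturbance, and that the input matrix grows at most linearly in the unmeasured state. Then, for each $\mu_d>\mu$, a single output-based rule has gain at most $\mu_d$ under exact measurements, for all initial states and all bounded disturbances. Its semi-global minimum inter-event time survives small measurement noise. Neither growth condition can be relaxed by any unbounded factor: we construct loops on which every deterministic causal rule fails. For larger growth exponents $r_f$ and $r_g$, and a Lyapunov function comparable to $\|\xi\|^p$, the best noise-tolerant inter-event time on runs of a fixed size has worst-case order $D^{1-\max\{r_g,\,r_f/p\}}$.

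## 1. Introduction

Event-triggered control updates the actuators only when a condition on the measurements calls for it [11], [7]. A useful condition has to preserve the performance of the continuous-time design, and it has to keep a positive minimum inter-event time (MIET). Disturbances and sensor noise bring these requirements into conflict, since arbitrarily small perturbations can destroy the MIET of standard rules [4].

One remedy is to enforce a fixed waiting time after each event. This gives $\mathcal L_p$ performance under output feedback, provided that the sampling error obeys a global growth inequality [1], [2], [5]. Another remedy is a constant threshold, which gives practical stability and tolerates noise [10].

Ghodrat and Marquez [6] proposed a state-based triggering condition (TC) in which a constant threshold acts only for a short time $\hat\tau$ after each event. For locally Lipschitz plants under a Lyapunov assumption, they obtain any $\mathcal L_p$-gain $\mu_d$ above the continuous-time level $\mu$, together with a semi-global MIET.

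Two questions remain. First, $\hat\tau$ is computed from Lipschitz constants that depend on the sizes of the initial state and the disturbance. Can one TC serve for all sizes? Second, the conclusion of [6] asks whether the design extends to output-based conditions while excluding Zeno behaviour.

*Statement of contributions:* We answer both questions under the assumption of [6], for $1<p<\infty$. In general both answers are negative, the first one provided that the MIET must tolerate some measurement noise. We locate the exact growth rates at which the answers become positive.

*Lower bounds.* We give two constructions that apply to every deterministic causal rule, whatever its memory, clocks or bias term.

In the first, the full state is measured and the drift grows faster than $\|d\|^p$ in the disturbance. No rule with a noise-tolerant MIET then has a finite global gain (Theorem 2).

In the second, the input matrix grows faster than linearly in the unmeasured state. The continuous-time gain is as small as we like, but no output-based rule with a semi-global MIET has global gain below $1$, even with exact measurements (Theorem 3).

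Both results are quantitative. They bound from below the average number of events that a guarantee for *large* signals forces under *small* ones.

*Matching design.* An output-based TC with two dynamic variables attains every $\mu_d>\mu$ globally when neither growth rate is exceeded (Theorem 1). For power-law growth beyond these rates, and a Lyapunov function comparable to $\|\xi\|^p$, it matches the lower bounds up to constants (Theorem 4). Sharpness refers to classes of loops with given growth bounds. An individual loop may do better.

*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the essential supremum norm. We fix $p\in(1,\infty)$ and $q=p/(p-1)$. In the constructions, $\mathbb R^2$ is identified with $\mathbb C$.

## 2. Event-triggered control system

Consider the finite-dimensional loop

$$
\dot\xi=f(\xi,d)+g(\xi)u,\qquad z=h(\xi,d),\qquad y=C\xi+n,\qquad u(t)=\gamma(y(t_k))\ \text{ on }[t_k,t_{k+1}). \tag{1}
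$$

The maps $f,g,h,\gamma$ are locally Lipschitz, and $C$ has orthonormal rows. State feedback is the case $C=I$. The disturbance $d$ is measurable and bounded, and the noise $n$ is locally Lipschitz. Put

$$
f_s(\xi,\varepsilon,d)=f(\xi,d)+g(\xi)\gamma(C\xi+\varepsilon),
$$

and assume $f_s(0,0,0)=0$. With the sampling error $\varepsilon(t)=y(t_k)-y(t)$, the loop reads $\dot\xi=f_s(\xi,\varepsilon+n,d)$.

**Assumption 1.** There are positive definite, radially unbounded $C^1$ functions $V_s,V_c$ and positive constants $\mu,c_i,\bar c_i$ such that

(i) $\nabla V_s(\xi)\cdot f_s(\xi,\varepsilon,d)\le -c_1\|\xi\|^p+c_2\|\varepsilon\|^p+c_3\|d\|^p$;

(ii) $\nabla V_c(\xi)\cdot f_s(\xi,0,d)\le \mu^p\|d\|^p-\|z\|^p$;

(iii) $V_s(\xi)\le\bar c_1\|\xi\|^p$, $V_c(\xi)\le\bar c_2\|\xi\|^p$ and $\|\nabla V_c(\xi)\|\le\bar c_3\|\xi\|^{p-1}$.

Since $CC^{\mathsf T}=I$, this is Assumption 1 of [6] for the feedback $\xi\mapsto\gamma(C\xi)$.

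A *rule* assigns to each locally Lipschitz signal $y$ a finite or infinite sequence $0=t_0<t_1<\cdots$, in such a way that the instants in $[0,t]$ depend only on $y|_{[0,t]}$. No other structure is imposed. A *run* is a solution of (1) under the rule, with initial state $\xi_0$. It is *complete* if it exists for all time and its instants have no finite accumulation point. We write $N(T)$ for the number of instants in $[0,T]$, and call

$$
\mathcal N=\liminf_{T\to\infty}N(T)/T
$$

the *event rate* of the run.

**Definition 1.** A rule has *gain $\le\mu_d$ on the range $D$* if there are a function $\beta$ and a constant $\eta$ such that every noise-free run with $\|\xi_0\|\le D$ and $\|d\|_\infty\le D$ is complete and satisfies

$$
\int_0^T\|z\|^p\le\mu_d^p\int_0^T\|d\|^p+\beta(\xi_0)+\eta\qquad\text{for all }T>0. \tag{2}
$$

It has *global gain $\le\mu_d$* if this holds for every $D$.

By causality, it would be equivalent to require (2) only for those $d$ that also belong to $\mathcal L_p$.

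**Definition 2.** Let $\tau_m(R,\nu)$ be the infimum of the inter-event times over all runs with $\|\xi_0\|\le R$, $\|d\|_\infty\le R$ and $\|n\|_\infty\le\nu$. Let $\tau_m(R,0^+)=\lim_{\nu\downarrow0}\tau_m(R,\nu)$. A rule has *event separation* if $\tau_m(R,0)>0$ for all $R$. It has *event separation with a noise margin* if $\tau_m(R,0^+)>0$ for all $R$.

These are semi-global separation properties of the kind introduced in [4]. Every run in the definition of $\tau_m(R,\nu)$ has $\mathcal N\le1/\tau_m(R,\nu)$.

**Definition 3.** Let $a,b:[0,\infty)\to[1,\infty)$ be nondecreasing and locally Lipschitz. The class $\mathcal S(a,b)$ consists of the loops that satisfy Assumption 1 and

$$
\|g(\xi)\|\le G(C\xi)\,(1+\|\xi\|)\,a(\|\xi\|)\qquad\text{for all }\xi, \tag{3}
$$

$$
\|f(\xi,d)\|\le L_0\,(1+\|d\|^p)\,b(\|d\|)\qquad\text{for }\|\xi\|\le1\text{ and all }d, \tag{4}
$$

for some constant $L_0$ and some locally Lipschitz function $G\ge0$.

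**Remark 1.** Every loop satisfying Assumption 1 belongs to some $\mathcal S(a,b)$. If $C=I$, we may take $G=\|g\|$ and $a\equiv1$. If $f$ is affine in $d$, we may take $b\equiv1$. Conditions (3) and (4) place no restriction on the growth of $f$ in the state.

## 3. Event-triggering mechanism

We measure the sampling error by

$$
E(t)=\|\varepsilon(t)\|+G(y(t))\,\|\gamma(y(t_k))-\gamma(y(t))\|,
$$

which is computed from $y$ alone. Choose $\theta\in(0,1]$ and a continuous integrable function $\delta\ge0$, possibly zero. The TC is

$$
t_{k+1}=\inf\Big\{t>t_k:\ E^p\ge\min\big\{\theta^p,\ \theta^p\|y\|^p+\phi_1+\phi_2\big\}\Big\}, \tag{5}
$$

where, with $\hat t_k=t_k+\theta$,

$$
\begin{aligned}
&\phi_2=\theta^p, &&\dot\phi_1=-\phi_1, && t<\hat t_k,\\
&\phi_2=\delta(t), &&\dot\phi_1=-\phi_1+\theta^p\|y\|^p+\delta(t)-E^p, && t\ge\hat t_k .
\end{aligned} \tag{6}
$$

The variable $\phi_1$ starts from $0$ and is never reset. Its role comes from [7], and the two-stage threshold $\phi_2$ comes from [6]. We add the cap $\theta^p$ in (5), which limits the error however large the unmeasured state may be.

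**Proposition 1.** *Under (5)–(6), $E\le\theta$ and $\phi_1\ge0$. An event before $\hat t_k$ requires $E=\theta$. Moreover, if $J=[0,T]\cap\bigcup_k[\hat t_k,t_{k+1})$, then*

$$
\int_JE^p\le\int_0^T\big(\theta^p\|y\|^p+\delta\big).
$$

*Proof.* Between events, $E<\theta$ and $E^p<\theta^p\|y\|^p+\phi_1+\phi_2$. Hence $\dot\phi_1\ge-2\phi_1$ in the second stage, and $\phi_1$ stays nonnegative. The threshold in the first stage therefore equals $\theta^p$. The last claim follows by integrating $\dot\phi_1$ over $[0,T]$. ∎

The next two lemmas concern a fixed loop in $\mathcal S(a,b)$. Their proofs are in the Appendix.

**Lemma 1.** *For each $R>0$ there are $\bar\rho(R)$ and $\lambda(R)\ge1$, independent of $\theta$, with the following property. Every run of (5)–(6) with $\|\xi_0\|\le R$, $\|d\|_\infty\le R$ and $\|n\|_\infty\le\theta/(4\lambda(R))$ is complete and satisfies*

$$
\|\xi\|_\infty\le\bar\rho(R),\qquad t_{k+1}-t_k\ge\frac{\theta}{2\lambda(R)}.
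$$

*If $V_s\ge\underline c\|\xi\|^p$ for some $\underline c>0$, then $\bar\rho(R)=O(1+R)$.*

**Lemma 2.** *There are $\theta_1>0$ and $K\ge1$, independent of $D$, such that for $\theta\le\theta_1$ every noise-free run of (5)–(6) with $\|d\|_\infty\le D$ satisfies*

$$
\int_0^TE^p\le K\,b(D)\,\theta^p\int_0^T\big(\|\xi\|^p+\|d\|^p\big)+\int_0^T\delta .
$$

Lemma 2 holds for all initial states, although its proof uses the vector field only on the unit ball. This is what removes the signal-dependent Lipschitz constants from the design.

## 4. Main results

### 4.1 $\mathcal L_p$-gain performance and isolation of triggering instants

We first convert an error bound into a gain bound. The proof is in the Appendix.

**Lemma 3.** *Fix a loop in $\mathcal S(a,b)$, a constant $K\ge1$ and $\mu_d>\mu$. For every sufficiently small $\kappa>0$ there is $K'$ with the following property. Suppose that a noise-free run of any rule satisfies, on $[0,T]$ and for some $\Delta\ge0$,*

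$$
a(\|\xi\|)E\le\kappa,\qquad \int_0^TE^p\le K\kappa^p\int_0^T\big(\|\xi\|^p+\|d\|^p\big)+\Delta. \tag{7}
$$

*Then*

$$
V_s(\xi(T))+\frac{c_1}2\int_0^T\|\xi\|^p\le V_s(\xi_0)+\Big(c_3+\frac{c_1}2\Big)\int_0^T\|d\|^p+c_2\Delta, \tag{8}
$$

$$
\int_0^T\|z\|^p\le\mu_d^p\int_0^T\|d\|^p+K'\big(\|\xi_0\|^p+\Delta\big). \tag{9}
$$

**Theorem 1.** *For every loop in $\mathcal S(a,b)$ and every $\mu_d>\mu$ there is $\kappa>0$ with the following property. For every $D$, the rule (5)–(6) with*

$$
\theta\le\frac{\kappa}{\max\{a(\bar\rho(D)),\,b(D)^{1/p}\}} \tag{10}
$$

*has gain $\le\mu_d$ on the range $D$, and $\tau_m(R,0^+)\ge\theta/(2\lambda(R))$ for all $R$.*

*If $a$ and $b$ are bounded, one value of $\theta$ gives global gain $\le\mu_d$, with $\beta$ and $\eta$ independent of $D$. If in addition $\delta\equiv0$, then $\eta=0$, and $\xi=0$ is globally asymptotically stable when $d=0$ and $n=0$.*

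*Proof.* Take $K$ and $\theta_1$ from Lemma 2, and take $\kappa\le\min\{1,\theta_1\}$ as in Lemma 3. Lemmas 1 and 2, together with (10), give (7) with $\Delta=\int_0^\infty\delta$. Thus (9) is the required gain bound, and its constants do not depend on $D$. The bound on $\tau_m$ is Lemma 1.

For bounded $a$ and $b$, the right side of (10) has a positive infimum over $D$. If $\delta\equiv0$ and $d=0$, then (8) gives stability and $\xi\in\mathcal L_p$. Since $\dot\xi$ is bounded, Barbalat's lemma gives $\xi(t)\to0$. ∎

If no noise margin is required, the condition on $b$ can be dropped by differentiating the measurement. Rates of change have been used for triggering in [8], [13]. The following version is proved in the Appendix.

**Proposition 2.** *Consider a loop in $\mathcal S(a,b)$ with $a$ bounded, and let $\mu_d>\mu$. Let $t_{k+1}$ be the first time at which*

$$
(t-t_k)^{1/p}\Big(\int_{t_k}^t\big(1+|\dot E|^q\big)\Big)^{1/q}=\theta. \tag{11}
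$$

*For sufficiently small $\theta$, this rule has global gain $\le\mu_d$ and event separation.*

### 4.2 Lower bound for growth in the disturbance

All the loops constructed below satisfy $\xi\cdot f_s(\xi,\varepsilon,d)\le-\|\xi\|^2+\|\xi\|(\|\varepsilon\|+\|d\|)$. For $V_s=\|\xi\|^p$, Young's inequality then gives

$$
\nabla V_s\cdot f_s\le-\|\xi\|^p+(\|\varepsilon\|+\|d\|)^p. \tag{12}
$$

Hence Assumption 1(i) holds. If $z=\xi$, then (ii) and (iii) also hold, with $V_c=V_s$ and $\mu=1$.

Let $\xi\in\mathbb C$ and $d=(v,s)\in\mathbb C\times\mathbb R$, and consider

$$
\dot\xi=u+v+i\,\omega(|\xi|,s)\,\xi,\qquad z=\xi,\qquad C=I,\qquad\gamma(y)=-y, \tag{13}
$$

where $\omega$ is real and locally Lipschitz, with $\omega(\cdot,0)=0$. The input $s$ only rotates the state, so (12) holds.

The rotation is harmless under continuous feedback. Under a hold, it can turn the state until the control is tangent to the circle on which the state lies. If $\omega$ grows quickly in $s$, short pulses do this with little energy. We arrange the pulses so that the measurement also has a second explanation, in terms of a small disturbance and a tiny noise. The use of pulses is the classical chattering device of relaxed control [12].

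**Lemma 4.** *Let $0<R\le1$, $0<\rho\le R/2$ and $s_0>0$, and assume $\Lambda:=\omega(\rho,s_0)\ge R/\rho$. Put $P=s_0^p/(\Lambda\rho^p)$. Suppose that a rule for (13) has gain $\le\mu_d$ on the range $s_0+1$. Then for every $\nu>0$ there is a run with $\|\xi_0\|\le R$, $\|d\|_\infty\le R$, $\|n\|_\infty\le\nu$ and $|y|\equiv\rho$, such that*

$$
1+\mathcal N\ge\frac1{10\,(4\mu_d)^p\,(\rho/R+P)}. \tag{14}
$$

*Proof.* **The measurement.** Put $\Omega=R/\rho-1\ge R/(2\rho)$. Choose $\ell>0$ so small that

$$
(2\Lambda\ell)^p\le P,\qquad 2\Lambda\ell\rho\le\nu .
$$

Given instants $t_k$, define $\psi(0)=0$ and

$$
\psi(t)=\psi(t_k)+\min\{\Omega(t-t_k),\,3\pi/2\},\qquad t\in[t_k,t_{k+1}].
$$

The function $\bar\omega=1+\dot\psi$ takes values in $[1,R/\rho]\subset[0,\Lambda]$.

Divide time into cells $[j\ell,(j+1)\ell)$, and set $s=0$ on the first cell. On cell $j\ge1$, set $s=s_0$ on an initial portion of length

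$$
\Lambda^{-1}\int_{(j-1)\ell}^{j\ell}\bar\omega\le\ell,
$$

and $s=0$ on the rest. Each cell thus delivers the rotation that $\bar\omega$ prescribed on the preceding cell. Consequently,

$$
\chi(t):=\int_0^t\big(\omega(\rho,s)-\bar\omega\big)\in[-2\Lambda\ell,\,0]. \tag{15}
$$

Define $y=\rho\,e^{i(\psi+\chi)}$.

The instants are chosen recursively. Given $t_0,\dots,t_k$, form $y$ as if there were no later event. Let $t_{k+1}$ be the next instant that the rule assigns to this signal, if there is one. Inserting it does not change $y$ on $[0,t_{k+1}]$. By causality, the final signal produces exactly these instants.

**A noise-free run with pulses.** Take $\xi=y$, the input $s$ above, and

$$
v(t)=y(t_k)-i\,y(t).
$$

Since $\dot y=i(\omega(\rho,s)-1)y$, this solves (13). We have $|v|\le2\rho\le1$, so $\|d\|_\infty\le s_0+1$. The run is therefore complete and satisfies (2).

Once $\psi(t)-\psi(t_k)$ has reached $3\pi/2$, we have $iy(t)=\rho e^{i(\psi(t_k)+\chi(t))}$. Then (15) gives $|v|\le2\Lambda\ell\rho$. The remaining times in $[0,T]$ have total length at most

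$$
\frac{3\pi N(T)}{2\Omega}\le\frac{10\rho N(T)}R .
$$

Hence

$$
\int_0^T|v|^p\le(2\rho)^p\,\frac{10\rho N(T)}R+P\rho^pT .
$$

Since $\chi\le0$, we also have

$$
\int_0^Ts^p=\frac{s_0^p}\Lambda\int_0^T\omega(\rho,s)\le P\rho^p\int_0^T\bar\omega\le P\rho^p\big(T+5N(T)\big).
$$

Using $\|d\|^p\le2^p(|v|^p+s^p)$, we obtain

$$
\int_0^T\|d\|^p\le10\,(4\rho)^p\,(\rho/R+P)\,\big(T+N(T)\big).
$$

On the other hand, $\int_0^T\|z\|^p=\rho^pT$. Substituting in (2), dividing by $T$ and taking the lower limit gives (14).

**A small run with the same measurement.** Take

$$
\xi=\rho e^{i\psi},\qquad s=0,\qquad v=i\dot\psi\,\xi+y(t_k),\qquad n=y-\xi .
$$

This also solves (13), with $|v|\le\rho(\Omega+1)=R$ and $|n|\le2\Lambda\ell\rho\le\nu$. The rule sees the same $y$, so the event rate is the same. ∎

**Theorem 2.** *For every $b$ there is a state-feedback loop in $\mathcal S(1,b)$, with $\mu=1$, that has the following property. Let a rule have gain $\le\mu_d$ on a range $D\ge4$. Then for all $R\in(0,1]$ and $\nu>0$, some run with $\|\xi_0\|\le R$, $\|d\|_\infty\le R$ and $\|n\|_\infty\le\nu$ satisfies*

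$$
1+\mathcal N\ge\frac1{20}\Big(\frac R{8\mu_d}\Big)^p\,b(D/2)^{1/p}. \tag{16}
$$

*In particular, if $b$ is unbounded, no rule has both a finite global gain and event separation with a noise margin.*

*Proof.* In (13), take

$$
\omega(r,s)=\frac{|s|^p\,b(|s|)}{\max\{r,\ b(|s|)^{-1/p}\}}.
$$

This function is locally Lipschitz, and $\|f(\xi,d)\|\le|v|+|s|^pb(|s|)$. So the loop belongs to $\mathcal S(1,b)$.

Put $s_0=D/2$, $B=b(s_0)$ and $\rho=RB^{-1/p}/2$. Then $s_0+1\le D$ and

$$
\Lambda=s_0^pB^{1+1/p}\ge2B^{1/p}=R/\rho .
$$

Moreover, $P=(2/R)^pB^{-1/p}\ge\rho/R$. Lemma 4 now gives (16). If $b$ is unbounded and the gain is global, letting $D\to\infty$ shows that $\tau_m(R,\nu)=0$ for all $R,\nu>0$. ∎

### 4.3 Lower bound for growth in the unmeasured state

Fix $\mu\in(0,1)$ and put $m=(5/\mu)^{p+2}$. Let $\xi=(x,w)\in\mathbb R\times\mathbb C$ with $w=re^{i\psi}$, and let $d=(s,v)\in\mathbb R\times\mathbb C$. Consider

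$$
\begin{aligned}
\dot x&=u+s,\\
\dot w&=-w+v+i\big[a(r)(u+x)\cos\psi-m\sin\psi\big]w,\\
z&=\operatorname{Im}w,\qquad C\xi=x,\qquad\gamma(y)=-y .
\end{aligned} \tag{17}
$$

The products $w\cos\psi$ and $w\sin\psi$ are extended by zero at $w=0$, which makes them Lipschitz.

Under continuous feedback $u+x=0$, and $w$ is turned towards the real axis, where $z=0$. A sampling error turns $w$ towards the imaginary axis. The strength of this effect depends on $r$, which the rule cannot observe.

**Lemma 5.** *The loop (17) belongs to $\mathcal S(a,1)$, with $V_s=\|\xi\|^p$ and the prescribed level $\mu$.*

The proof is in the Appendix.

**Theorem 3.** *Let a rule for (17) have gain $\le\mu_d<1$ on a range $D\ge4/(1-\mu_d)$. Then for every $R\in(0,1]$, some noise-free run with $\xi_0=0$ and $\|d\|_\infty\le R$ satisfies*

$$
1+\mathcal N\ge\frac{R\,(1-\mu_d)^2}{64\,(4+m)}\;a(D-1). \tag{18}
$$

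*In particular, if $a$ is unbounded, no rule with event separation has global gain below $1$.*

*Proof.* Let $x(t)=\frac R2\operatorname{dist}(t,2\mathbb Z)$, a triangular wave. Let $t_k$ be the instants that the rule assigns to $y=x$. The first equation of (17) holds with $s=\dot x+x(t_k)$, and $|s|\le R$. Taking $w\equiv0$ and $v\equiv0$ gives the run in the statement.

To estimate its event rate, consider a second run with the same $x$ and $s$. Put $A=a(D-1)$, let $\psi$ solve

$$
\dot\psi=-A\varepsilon\cos\psi-m\sin\psi,\qquad\psi(0)=0,
$$

and take $w=v=(D-1)e^{i\psi}$. This solves (17), with $\|\xi_0\|\le D$ and $\|d\|_\infty\le D$. It has the same instants as the first run, and it is complete.

By (2) and Jensen's inequality,

$$
\limsup_{T\to\infty}\frac1T\int_0^T|\sin\psi|\le\frac{\mu_dD}{D-1}\le\frac{1+\mu_d}2 .
$$

Since $\cos^2\psi\ge1-|\sin\psi|$, it follows that

$$
\liminf_{T\to\infty}\frac1T\int_0^T\cos^2\psi\ge\frac{1-\mu_d}2 . \tag{19}
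$$

We now bound the same average from above. On each interval $[j,j+1]$ with $j$ an integer, the error $\varepsilon$ changes sign at most once. Indeed, suppose that $x$ increases there. Then $\varepsilon$ decreases until the first event in the interval, if there is one, and is nonpositive afterwards. The decreasing case is symmetric.

Integrate the identity

$$
\frac d{dt}\sin\psi=-A\varepsilon\cos^2\psi-m\sin\psi\cos\psi
$$

over each of the at most two subintervals on which $\varepsilon$ has constant sign. This gives

$$
A\int_j^{j+1}|\varepsilon|\cos^2\psi\le4+m .
$$

For integer $T$, the interval $[0,T]$ splits into at most $T+N(T)$ pieces on which $\varepsilon$ is affine with slope $\pm R/2$. For any $\alpha>0$, the set where $|\varepsilon|<\alpha$ has length at most $4\alpha/R$ in each piece. Therefore

$$
\frac1T\int_0^T\cos^2\psi\le\frac{4\alpha}R\Big(1+\frac{N(T)}T\Big)+\frac{4+m}{A\alpha}.
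$$

Choose $\alpha=4(4+m)/(A(1-\mu_d))$, so that the last term equals $(1-\mu_d)/4$. Since $N$ is nondecreasing, the lower limit of $N(T)/T$ along the integers is $\mathcal N$. Comparison with (19) gives (18).

If $a$ is unbounded and the gain is global, letting $D\to\infty$ gives $\tau_m(R,0)=0$. ∎

**Remark 2.** The level $1$ in Theorem 3 is exact. By (12),

$$
\int_0^T\|\xi\|^p\le\|\xi_0\|^p+\int_0^T(E+\|d\|)^p .
$$

For every $\alpha>0$ there is $K_\alpha$ with $(E+\|d\|)^p\le(1+\alpha)\|d\|^p+K_\alpha E^p$. Lemma 2 requires no bound on $a$, and $|z|\le\|\xi\|$. Hence (5)–(6) attains any global gain $\mu_d>1$ for small $\theta$. For unbounded $a$, the infimum of the global gains of rules with event separation is thus exactly $1$, however small $\mu$ is.

### 4.4 The exact limits

**Theorem 4.**

*(a) Fix $a$ and $b$. Consider the assertion that every loop of a class admits, for every $\mu_d>\mu$, a rule with global gain $\le\mu_d$ and a given separation property. This assertion holds if and only if the corresponding condition in the table holds.*

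| Class | Event separation | Event separation with a noise margin |
|---|---|---|
| Loops in $\mathcal S(a,b)$ with $C=I$ | no condition | $b$ bounded |
| All loops in $\mathcal S(a,b)$ | $a$ bounded | $a$ and $b$ bounded |

*(b) Let $a(t)=(1+t)^{r_g-1}$ and $b(t)=(1+t)^{r_f-p}$, with $r_g\ge1$ and $r_f\ge p$. Assume that*

$$
\sigma:=\max\{r_g,\ r_f/p\}-1>0 .
$$

*Fix $R>0$, and let $\tau^*(D)$ be the supremum of $\tau_m(R,0^+)$ over all rules with gain $\le\mu_d$ on the range $D$. For every loop in $\mathcal S(a,b)$ with $V_s\ge\underline c\|\xi\|^p$, $\underline c>0$, and every $\mu_d>\mu$,*

$$
\liminf_{D\to\infty}D^\sigma\tau^*(D)>0 .
$$

*For some such loop and some $\mu_d>\mu$,*

$$
\limsup_{D\to\infty}D^\sigma\tau^*(D)<\infty .
$$

*Proof.* (a) Sufficiency follows from Theorem 1, Proposition 2 and Remark 1. Necessity follows from Theorems 2 and 3, because $\mathcal S(1,b)$ and $\mathcal S(a,1)$ are contained in $\mathcal S(a,b)$.

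(b) For the first claim, take equality in (10) and use $\bar\rho(D)=O(1+D)$. For the second, use (16) if $r_f/p\ge r_g$. Otherwise use (18) with $\mu<\mu_d<1$. In both cases apply the bound with $\min\{R,1\}$ in place of $R$, and use $\tau_m\le1/\mathcal N$. Both loops have $V_s=\|\xi\|^p$. ∎

### 4.5 Comparison with existing results

- **Ghodrat and Marquez [6].** The MIET certified there is at most $\hat\tau$. For fixed Lyapunov data, $\hat\tau$ is at most a constant divided by the Lipschitz constant of $f$ in $d$. It is therefore $O(D^{1-r_f})$ when $f$ grows like $\|d\|^{r_f}$. Under state feedback and on runs of a fixed size, Theorem 1 gives a constant for $r_f\le p$ and the order $D^{1-r_f/p}$ for $r_f>p$.

- **Time regularization [1], [2], [5].** These designs give a uniform dwell time, which is stronger than a semi-global MIET. Section 5.2 gives a loop covered by Theorem 1 on which no rule with a uniform dwell time has a finite global gain.

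- **Constant and disturbance-estimating thresholds [10], [8].** These give input-to-state practical stability and input-to-state stability, respectively. Neither property prescribes the $\mathcal L_p$ level. On the other hand, [10] bounds the state in terms of the noise, whereas our gain estimates are for exact measurements.

- **Lower bounds.** The negative results of [4] concern particular threshold rules. The closest bound over general schedulers that we know is that of Antunes and Hespanha [3], which compares event-triggered with optimal periodic control for discrete-time linear systems and $p=2$. Linear loops satisfying Assumption 1 belong to $\mathcal S(1,1)$, so neither of the obstructions found here occurs for them.

## 5. Examples

### 5.1 A cubic disturbance term

Let $p=2$ and consider the polynomial loop

$$
\dot\xi=u+v+i\,s^3\xi,\qquad z=\xi,\qquad C=I,\qquad\gamma(y)=-y .
$$

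It satisfies Assumption 1 with $\mu=1$. Apply Lemma 4 with $R=1$, $s_0\ge2$ and $\rho=s_0^{-1/3}/2$. Then $P=4s_0^{-1/3}$. Thus a rule with gain $\le\mu_d$ on the range $s_0+1$ has

$$
1+\mathcal N\ge\frac{s_0^{1/3}}{720\,\mu_d^2}
$$

on a measurement of constant modulus $\rho$. By the proof of the lemma, this measurement also occurs in a noise-free run.

Now take the TC of [6] with any fixed parameters. By [6, Proposition 1], its threshold is at least a constant $k_2\bar\delta>0$ for a time $\hat\tau$ after each event. Its triggering function is $O(\rho^2)$ on the circle of radius $\rho$. Hence $\mathcal N\le1/\hat\tau$ for large $s_0$, and its gain on the range $D$ grows at least like $D^{1/6}$.

This conclusion involves no noise. It shows that the dependence of the parameters on $\|d\|_\infty$ cannot be removed from [6, Theorem 1]. If $s^3$ is replaced by $s^2$, then Theorem 1 above gives every global gain $\mu_d>1$ with fixed parameters.

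### 5.2 A bilinear loop that admits no uniform dwell time

Let $\xi=(x,w)\in\mathbb C\times\mathbb R$ and $d=(v,s)$, and consider

$$
\dot x=u+v+iwx,\qquad\dot w=-w+s,\qquad z=\xi,\qquad C\xi=x,\qquad\gamma(y)=-y .
$$

By (12), this loop belongs to $\mathcal S(1,1)$ with $\mu=1$. Theorem 1 gives an output-based rule with any global gain $\mu_d>1$.

Suppose that a rule, even one that also measures $w$, has a finite global gain $\mu_d$ and inter-event times at least $\tau>0$ on all noise-free runs. Fix $0<\ell\le\tau$ and a smooth function $\zeta$ that vanishes near $0$ and equals $3\pi/2$ on $[\ell,\infty)$. Start from $\xi_0=(\rho,1)$. After each event, set

$$
x=x(t_k)e^{i\zeta(t-t_k)},\qquad w=1+\dot\zeta(t-t_k),\qquad v=x(t_k)-ix,\qquad s=\dot w+w .
$$

By induction this is a run, since each turn ends before the next event can occur.

We have $|x|\equiv\rho$ and $|v|\le2\rho$, and $v=0$ for $t-t_k\ge\ell$. Also $|s|\le M_\ell$ for a constant independent of $\rho$. Averaging (2) gives

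$$
\rho^p\le(2\mu_d)^p\big((2\rho)^p\ell/\tau+M_\ell^p\big).
$$

This is false when $\ell$ is chosen small and then $\rho$ large. Hence no such rule exists.

## 6. Conclusion

Under the Lyapunov assumption of [6], one output-based TC can be used at all signal sizes if the drift near the origin grows at most like $\|d\|^p$ and the input matrix grows at most linearly in the unmeasured state. It attains any prescribed gain above the continuous-time level under exact measurements, and its semi-global MIET has a noise margin.

Exceeding either growth rate by an unbounded factor admits a loop on which every deterministic causal rule fails. The obstruction from the input matrix disappears if the full state is measured. The obstruction from the disturbance disappears if the noise margin is given up. Our lower bounds keep the feedback law and the zero-order hold fixed, and we leave open how much a joint redesign could recover.

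## Appendix

*Proof of Lemma 1.* By Proposition 1, $\|\varepsilon+n\|\le2$ whenever $\|n\|_\infty\le1$. Assumption 1 then gives

$$
\dot V_s\le-(c_1/\bar c_1)V_s+2^pc_2+c_3R^p .
$$

Consequently,

$$
V_s\le\bar c_1\max\big\{R^p,\ (2^pc_2+c_3R^p)/c_1\big\}.
$$

Let $\bar\rho(R)$ be the largest norm of a point in this compact sublevel set. It is $O(1+R)$ if $V_s\ge\underline c\|\xi\|^p$.

Along the run, $\dot\xi$ and $y$ are bounded in terms of $R$. Since $\gamma$ is locally Lipschitz, there is $\lambda=\lambda(R)\ge1$ with

$$
E(t)\le\lambda\,(t-t_k+2\|n\|_\infty).
$$

If $\|n\|_\infty\le\theta/(4\lambda)$ and $t-t_k<\theta/(2\lambda)$, then $t<\hat t_k$ and $E(t)<\theta$. By Proposition 1, no event occurs at such a time. Completeness follows from this separation and the boundedness of the state. ∎

*Proof of Lemma 2.* Put $B=b(D)$. There is $L\ge1$, independent of $D$, such that whenever $\|\xi\|\le1$ and $\|\varepsilon\|\le1$,

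$$
\|\dot\xi\|\le L\big(\|\xi\|+\|\varepsilon\|+\|d\|+B\|d\|^p\big),\qquad E\le L\|\varepsilon\|. \tag{20}
$$

The first bound follows from the Lipschitz property when $\|d\|\le1$, and from (4) when $\|d\|\ge1$. Set $\theta_1=1/(12L)$.

Proposition 1 already covers the intervals $[\hat t_k,t_{k+1})$, since $\|y\|\le\|\xi\|$. It remains to treat $I=[t_k,\min\{\hat t_k,t_{k+1},T\})$, which has length at most $\theta$. Write

$$
X=\int_I(\|\xi\|+\|d\|),\qquad Y=\int_I\|d\|^p,\qquad U=\int_I(\|\xi\|^p+\|d\|^p).
$$

*Case 1: $\|\xi\|\le1$ throughout $I$.* We have $\sup_I\|\varepsilon\|\le\int_I\|\dot\xi\|$ and $L\theta\le1/2$. So (20) gives $\sup_I\|\varepsilon\|\le2L(X+BY)$. Together with $E\le\theta$, this yields

$$
E\le2L^2\big(X+\min\{\theta,BY\}\big).
$$

Hölder's inequality gives $X^p\le(2\theta)^{p-1}U$. Also $\min\{\theta,BY\}^p\le\theta^{p-1}BY$. Therefore

$$
\int_IE^p\le(4L^2)^p\,\theta^p\,(2^{p-1}U+BY).
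$$

*Case 2: $\|\xi\|\ge1/2$ throughout $I$.* Then $E\le2\theta\|\xi\|$, so $\int_IE^p\le(2\theta)^pU$.

*Case 3: neither holds.* On some subinterval of $I$, the state stays in the unit ball while its norm passes between $1/2$ and $1$. Apply (20) there, using $\|d\|\le1+\|d\|^p$. This gives

$$
\tfrac12\le L(3\theta+2BY),
$$

so $BY\ge1/(8L)$. Hence $\int_IE^p\le\theta^{p+1}\le8LB\theta^pY$.

In each case $\int_IE^p$ is at most a constant times $B\theta^pU$. Summing over $k$ completes the proof. ∎

*Proof of Lemma 3.* Let $\kappa$ be so small that

$$
c_2K\kappa^p\le c_1/2,\qquad 4\bar c_3\,a(1)\,(1+K)(1+c_3/c_1)\,\kappa\le\mu_d^p-\mu^p. \tag{21}
$$

Integrating Assumption 1(i), with $\|\varepsilon\|\le E$ and (7), gives (8). In particular,

$$
\int_0^T(\|\xi\|^p+\|d\|^p)\le2\Big(1+\frac{c_3}{c_1}\Big)\int_0^T\|d\|^p+\frac2{c_1}\big(V_s(\xi_0)+c_2\Delta\big). \tag{22}
$$

By Assumption 1(ii), $\dot V_c\le\mu^p\|d\|^p-\|z\|^p+\varphi$, where

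$$
\varphi=\nabla V_c(\xi)\cdot g(\xi)\big(\gamma(y(t_k))-\gamma(y)\big).
$$

Assumption 1(iii) and (3) give $|\varphi|\le\bar c_3\|\xi\|^{p-1}(1+\|\xi\|)\,a(\|\xi\|)E$.

For $\|\xi\|\ge1$, this is at most $2\bar c_3\kappa\|\xi\|^p$ by (7). For $\|\xi\|\le1$, we use $\|\xi\|^{p-1}E\le\kappa\|\xi\|^p+\kappa^{1-p}E^p$. In both cases,

$$
|\varphi|\le2\bar c_3\,a(1)\big(\kappa\|\xi\|^p+\kappa^{1-p}E^p\big).
$$

Hence, by (7),

$$
\int_0^T|\varphi|\le2\bar c_3\,a(1)\Big[(1+K)\kappa\int_0^T(\|\xi\|^p+\|d\|^p)+\kappa^{1-p}\Delta\Big].
$$

Insert (22), and integrate the inequality for $\dot V_c$. By (21) and Assumption 1(iii), the result is (9). ∎

*Proof of Proposition 2.* Let $\theta\le1$, and let $I=[t_k,t)$ with $t\le t_{k+1}$ have length $\ell>0$. By (11) and Hölder's inequality, $\ell\le\theta$ and $E\le\theta$ on $I$.

The state bound in the proof of Lemma 1 therefore applies. On noise-free runs with $\|\xi_0\|,\|d\|_\infty\le R$, it gives $|\dot E|\le\lambda'(R)$ almost everywhere, for some constant $\lambda'(R)$. By (11), the inter-event times are at least $\theta/(1+\lambda'(R))$.

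Define $X$ and $U$ as in the proof of Lemma 2. Let $Z\subset I$ be the set where $\|\xi\|>1$ or $\|d\|>1$. Its measure is at most $U$, so Hölder's inequality and (11) give

$$
\int_Z|\dot E|\le\theta\,(U/\ell)^{1/p}.
$$

On $I\setminus Z$, local Lipschitz continuity gives $|\dot E|\le L'(\|\xi\|+\|d\|+E)$, with $L'$ depending only on the loop. If $L'\theta\le1/2$, then

$$
\sup_IE\le2L'X+2\theta(U/\ell)^{1/p}\le(4L'+2)\,\theta\,(U/\ell)^{1/p},
$$

because $X\le2\ell(U/\ell)^{1/p}$. Thus $\int_IE^p\le(4L'+2)^p\theta^pU$.

Sum over $k$ and apply Lemma 3 with $K=(4L'+2)^p$, $\Delta=0$ and $\theta\le\kappa/\sup a$. ∎

*Proof of Lemma 5.* The bracket in (17) only rotates $w$, so (12) holds. We have $\|g(\xi)\|\le1+r\,a(r)$, and $f$ is affine in $d$. This gives (3), and (4) with $b\equiv1$.

Put

$$
W=r^p(2-\cos\psi),\qquad V_c=(\mu/5)^p\,(|x|^p+W).
$$

The function $W$ is $C^1$, with $r^p\le W\le3r^p$ and $\|\nabla W\|\le4pr^{p-1}$. Hence Assumption 1(iii) holds.

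When $u=-x$, Young's inequality gives $\frac d{dt}|x|^p\le|s|^p$ and

$$
\dot W\le-pr^p-mr^p\sin^2\psi+4pr^{p-1}|v|\le-r^p(1+m\sin^2\psi)+4^p|v|^p .
$$

Since $1+4^p\le5^p$ and $m=(5/\mu)^{p+2}$, we obtain

$$
\dot V_c\le\mu^p\|d\|^p-r^p\big[(\mu/5)^p+(5/\mu)^2\sin^2\psi\big].
$$

The bracket is at least $|\sin\psi|^p$. Its first term suffices when $|\sin\psi|\le\mu/5$, and its second term exceeds $1$ otherwise. Since $|z|=r|\sin\psi|$, Assumption 1(ii) follows. ∎
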